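\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks,hypertexnames=false]{hyperref}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Wc}{\mathbb W_c}
\newcommand{\h}{\mathbf h}
\newcommand{\D}{\mathcal D}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Wasserstein Projection Tests:\\ A Spectral Law for the Cost of Many Moment Restrictions}
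\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein projection (WP) statistic $R_n$ is the least quadratic transport cost of making an empirical distribution satisfy $k$ moment restrictions. Fixed smooth restrictions give a cost of order $1/n$, while restrictions that determine the whole law give the dimension-dependent rate of optimal matching. We show that the passage between these regimes is governed by the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of the weighted Laplacian of the sampling law. For i.i.d.\ data from a law on $\RR^d$ with finite variance and $\lambda_1>0$, consider the supremum of $\EE[nR_n]$ over all sample sizes and all sets of $k$ integrable restrictions that the law satisfies. It lies between $\sum_{j\le k}1/\lambda_j$ and an absolute multiple of $\sum_{j\le k}\log^2(ek/j)/\lambda_j$. The two bounds have the same order whenever $\lambda_j/\lambda_k\gtrsim(j/k)^\alpha$ for some $\alpha<1$. For densities bounded above and below on a cube, we find the worst-case order of $\EE[R_n]$ for every $n$ and $k$; for $d\ge3$ it is $\min(k,n)^{1-2/d}/n$. Under an additional local Poincar\'e condition and for fixed $k$, the worst-case null tail of $nR_n$ converges to that of $\sum_{j\le k}Z_j^2/\lambda_j$, with $Z_j$ independent standard normals. Finally, known lower bounds on the eigenvalues yield a WP test with finite-sample level. Under the same growth condition, its Wasserstein separation rate is minimax in the worst case over restrictions, for large $k$ and sufficiently large $n$.
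\end{abstract}

\tableofcontents

\section{Introduction}

A moment function $\h:\RR^d\to\RR^k$ defines the model $\mc P_0(\h)=\{\nu:\EE_\nu[\h]=0\}$. Wasserstein projection (WP) tests this model through
\[
 R_n(\h)=\inf_{\nu\in\mc P_0(\h)}\Wc(\QQ_n,\nu),
\]
where $\QQ_n$ is the empirical distribution and $\Wc$ is the quadratic transport cost. Empirical likelihood (EL) projects onto the same model by reweighting, and under Wilks' theorem each restriction adds one degree of freedom \cite{owen}. This paper asks how much each restriction adds when the projection is made by transport.

The answer is understood at two extremes. For a fixed smooth $\h$, Blanchet, Kang and Murthy \cite{bkm} proved that $nR_n$ converges under the null to a Gaussian quadratic form. Lin, Blanchet, Glynn and Nguyen \cite{lbgn} refined this limit by Edgeworth expansions and Bartlett-type corrections, and Si et al.\ \cite{si} obtained parametric rates for certain infinite families of restrictions. At the other extreme, the restrictions determine the law, and $R_n$ is the cost of optimal matching. On a cube this cost has order $(\log n)/n$ for $d=2$ and $n^{-2/d}$ for $d\ge3$; see \cite{akt,ast} and the references there. The appeal of WP rests on the contrast between these extremes. It is therefore important to know how the parametric behavior is lost as restrictions are added.

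The expansions of \cite{lbgn} cannot settle this. They hold $\h$ fixed, and they start at a sample size that depends on its derivatives. As that paper explains, discontinuous or fast-growing moment functions change the mechanism of the projection altogether. Finite-sample results from Wasserstein distributionally robust optimization also depend on the functions involved. For the quadratic cost, Gao \cite{gao} assumes a transport-entropy inequality, Lipschitz gradients, and a complexity bound on the loss class. The guarantees of \cite{aim,lm} use compactness and have constants that depend on the loss class.

We show that the worst case over $\h$ is determined, up to explicit factors, by the spectrum of the sampling law. Sums of reciprocal eigenvalues are familiar in optimal matching, where the sample size sets the cutoff \cite{clps,ast}. Here the cutoff is the number of restrictions, even though the restrictions need not be smooth or related to the eigenfunctions.

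Throughout, the data are i.i.d.\ from a law with finite variance and a spectral gap. We prove the following.
\begin{enumerate}[label=(\arabic*)]
\item The supremum of $\EE[nR_n]$ over $n$ and over all null moment functions with $k$ components is at least $S_k=\sum_{j\le k}1/\lambda_j$ and at most a logarithmically weighted version of $S_k$. The bounds match up to a constant under a growth condition on the eigenvalues, and always up to a factor $O(\log^2(ek))$; see Theorem~\ref{thm:main} and Corollary~\ref{cor:regular}.

\item For densities bounded above and below on a cube, we determine the worst-case order for every $n$ and $k$. It interpolates between the parametric rate at $k=1$ and the matching rate at $k=n$; see Theorem~\ref{thm:cube}.

\item Under a local Poincar\'e condition and for fixed $k$, we find the exact limit of the worst-case null tail. This is a Wilks theorem that is uniform over all integrable moment functions; see Theorem~\ref{thm:wilks}.

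\item Given lower bounds on the eigenvalues, we calibrate the WP test in finite samples. Under the growth condition, and for large $k$ and $n$, no test has a better worst-case separation rate over the corresponding class of laws; see Theorems~\ref{thm:test} and~\ref{thm:minimax}.
\end{enumerate}

Section~\ref{sec:frame} gives the framework, Section~\ref{sec:results} the results, and Section~\ref{sec:disc} a discussion. All proofs are in the Supplementary Material.

\section{Framework, first-order benchmark, and assumptions}\label{sec:frame}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $\PP$ on $\RR^d$, and let $\QQ_n=n^{-1}\sum_i\delta_{X_i}$. We use the cost $c(x,x')=|x-x'|^2$, so that $\Wc^{1/2}$ is the $2$-Wasserstein metric. A Mahalanobis cost reduces to this one by a linear change of variables. We write $\D$ for the Jacobian, $|\cdot|$ for the Euclidean or Frobenius norm, and $\nu f=\int f\dd\nu$. For a random vector, $\Var$ is the trace of its covariance matrix.

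\begin{definition}[Wasserstein projection]
For Borel $\h:\RR^d\to\RR^k$, let $\mc P_0(\h)$ be the set of laws $\nu$ with finite second moment such that $\h\in L^1(\nu)$ and $\nu\h=0$. Set
\[
 R_n(\h)=\inf_{\nu\in\mc P_0(\h)}\Wc(\QQ_n,\nu),\qquad
 \rho(\PP,\h)=\inf_{\nu\in\mc P_0(\h)}\Wc(\PP,\nu)^{1/2}.
\]
We consider only $\h$ for which $\mc P_0(\h)$ is nonempty.
\end{definition}

The null hypothesis is $\PP\in\mc P_0(\h)$. Let $\mc H_k$ be the class of all $\h:\RR^d\to\RR^k$ for which it holds. The main quantity of interest is
\[
 M_k=\sup_{n\ge1}\ \sup_{\h\in\mc H_k}\EE[nR_n(\h)].
\]

\subsection{First-order benchmark}

For a fixed $\h\in\mc H_k$ satisfying the regularity conditions of \cite{bkm,lbgn}, the limit of $nR_n$ is $H^\top V^{-1}H$, where $H\sim\mc N(0,\Cov(\h))$ and $V=\PP[\D\h\,\D\h^\top]$. Its weights are ratios of variance to gradient energy. This suggests the following definition.

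\begin{definition}[Spectrum]
Let $\mc C$ be the space of $C^2$ functions with bounded first and second derivatives, and put $\mc E(f)=\PP|\nabla f|^2$. For $j\ge1$, define
\[
 \sigma_j=\frac1{\lambda_j}=\sup_{\mc F}\ \min_{f\in\mc F\setminus\{0\}}\frac{\Var_\PP(f)}{\mc E(f)},
\]
where $\mc F$ ranges over the $j$-dimensional subspaces of $\mc C$ on which $\Var_\PP$ is positive definite.
\end{definition}

If $\PP$ has a smooth positive density $p$ and the operator $-\Delta-\nabla\log p\cdot\nabla$ has discrete spectrum, the $\lambda_j$ are its nonzero eigenvalues. On a domain one uses Neumann boundary conditions. The definition itself needs neither a density nor a discrete spectrum. We set
\begin{equation}\label{eq:SL}
 S_k=\sum_{j=1}^k\frac1{\lambda_j},\qquad
 \Lambda_k=\int_0^k\frac{\log^2(k/y)}{\lambda_{\lceil y\rceil}}\dd y\ \le\ 2\sum_{j=1}^k\frac{\log^2(ek/j)}{\lambda_j}.
\end{equation}
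By Ky Fan's principle \cite{fan}, $S_k$ is the supremum of the mean of $H^\top V^{-1}H$ over smooth $\h$. The question is whether small samples or rough moment functions can do much worse.

\subsection{Assumptions}

Both assumptions concern only the sampling law.

\begin{assumption}[Spectral gap]\label{a:gap}
The law $\PP$ has a finite second moment, is not a point mass, and has $\lambda_1>0$.
\end{assumption}

Thus $\PP$ satisfies the Poincar\'e inequality $\Var_\PP(f)\le\sigma_1\mc E(f)$. Its support is then infinite, so every $\lambda_j$ is finite. The next condition is assumed only in Theorem~\ref{thm:wilks}.

\begin{assumption}[Local Poincar\'e condition]\label{a:local}
For every $\delta>0$, there is a finite Borel partition of $\RR^d$ into cells of positive mass such that the conditional law of $\PP$ on each cell satisfies the Poincar\'e inequality with constant $\delta$.
\end{assumption}

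Densities bounded above and below on a cube satisfy both assumptions: use small subcubes. Nondegenerate Gaussian laws do too. In principal coordinates, use products of short intervals and distant half-lines, and recall that a log-concave law on $\RR$ has Poincar\'e constant at most twelve times its variance \cite{bobkov}.

\section{Main results}\label{sec:results}

\subsection{The spectral bound}

\begin{theorem}[Spectral bound]\label{thm:main}
Under Assumption~\ref{a:gap}, for every $k\ge1$,
\begin{equation}\label{eq:main}
 S_k\le M_k\le32\,\Lambda_k.
\end{equation}
Moreover, for every $n$ and every $\h:\RR^d\to\RR^k$, whether or not the null holds,
\begin{equation}\label{eq:alt}
 \rho(\PP,\h)\le\big(\EE R_n(\h)\big)^{1/2}\le\rho(\PP,\h)+\sqrt{32\Lambda_k/n}.
\end{equation}
\end{theorem}

The dimension $d$ enters only through the spectrum. The function $\h$ may be discontinuous, have infinite variance, and depend on $n$. The logarithm in $\Lambda_k$ is large only for $j\ll k$, so it matters only when those modes carry much of $S_k$.

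\begin{corollary}[Sharpness]\label{cor:regular}
Under Assumption~\ref{a:gap}, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $M_k\le32\{1+\log^2(ek)\}S_k$.
\item Suppose that, for some $c_0>0$ and $\alpha\in[0,1)$,
\begin{equation}\label{eq:growth}
 \lambda_j\ge c_0\,(j/k)^\alpha\lambda_k\qquad(1\le j\le k).
\end{equation}
Then $k/\lambda_k\le S_k\le M_k\le64c_0^{-1}(1-\alpha)^{-3}\,k/\lambda_k$.
\item For $\gamma\in(0,1]$, we have $M_k=O(k^\gamma)$ if and only if $\inf_j\lambda_j/j^{1-\gamma}>0$.
\item If $\PP=\mc N(0,I_d)$ with $d\ge2$, then $M_k\asymp k/\min\{\ell:\binom{d+\ell}{\ell}>k\}$, with absolute constants.
\end{enumerate}
\end{corollary}

\subsection{From the parametric rate to the matching rate}

On a cube, $\lambda_j\asymp j^{2/d}$, so \eqref{eq:growth} holds uniformly in $k$ when $d\ge3$. A conditioning argument removes the logarithmic loss for $d\le2$ as well, and gives the order at each sample size.

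\begin{theorem}[Worst-case rate on a cube]\label{thm:cube}
Let $\PP$ have a density on $[0,1]^d$ that is bounded above and bounded away from zero. For all $n,k\ge1$, with $m=\min(k,n)$,
\[
 \sup_{\h\in\mc H_k}\EE R_n(\h)\asymp\frac{s_d(m)}n,\qquad
 s_d(m)=\begin{cases}1,&d=1,\\ \log(1+m),&d=2,\\ m^{1-2/d},&d\ge3.\end{cases}
\]
The constants depend only on $d$ and the density bounds.
\end{theorem}

Up to constants, $n$ well-chosen restrictions already cost as much as matching the entire law.

\subsection{A uniform Wilks theorem}

\begin{theorem}[Least favorable null limit]\label{thm:wilks}
Under Assumptions~\ref{a:gap} and~\ref{a:local}, for every fixed $k\ge1$ and $z>0$,
\[
 \lim_{n\to\infty}\ \sup_{\h\in\mc H_k}\Pr\big(nR_n(\h)>z\big)=\Pr\Big(\sum_{j=1}^k\frac{Z_j^2}{\lambda_j}>z\Big),
\]
where $Z_1,\dots,Z_k$ are independent standard normal variables.
\end{theorem}

The supremum is taken before the limit. Hence no sequence of moment functions, however irregular, is asymptotically less favorable than the first $k$ eigenfunctions.

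\subsection{Implications for testing}

Fix numbers $0<\underline\lambda_1\le\dots\le\underline\lambda_k$, and let $\overline\Lambda_k$ be the integral in \eqref{eq:SL} computed from them. Let $\mc M(\underline\lambda)$ be the class of laws, in any dimension, that satisfy Assumption~\ref{a:gap} with $\lambda_j\ge\underline\lambda_j$ for $j\le k$. At level $\varrho\in(0,1)$, reject the null when
\begin{equation}\label{eq:test}
 \sqrt{nR_n(\h)}>\sqrt{32\overline\Lambda_k}+\underline\lambda_1^{-1/2}\log(3/\varrho).
\end{equation}

\begin{theorem}[Finite-sample level and power]\label{thm:test}
Let $\PP\in\mc M(\underline\lambda)$ and $\beta\in(0,1)$. For every $n$ and every $\h$ with $k$ components, the test \eqref{eq:test} rejects with probability at most $\varrho$ under the null. It rejects with probability at least $1-\beta$ if
\[
 \sqrt n\,\rho(\PP,\h)\ge\sqrt{32\overline\Lambda_k}+\underline\lambda_1^{-1/2}\{1+\log(3/\varrho)+\log(3/\beta)\}.
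\]
\end{theorem}

Since $\overline\Lambda_k\ge2/\underline\lambda_1$, the test detects separations of order $(\overline\Lambda_k/n)^{1/2}$. When $\underline\lambda$ satisfies \eqref{eq:growth}, this is $(k/(n\underline\lambda_k))^{1/2}$. The next result gives a lower bound of that order for all tests.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
There is an absolute constant $k_0$ with the following property. Let $\PP$ satisfy Assumption~\ref{a:gap}, let $k\ge k_0$, and put $\underline\lambda_j=\lambda_j(\PP)/4$. For every $n\ge n_0(\PP,k)$, there is a bounded $\h:\RR^{d+2}\to\RR^k$ such that every test based on $n$ observations from $\mu\in\mc M(\underline\lambda)$ of
\[
 \mu\in\mc P_0(\h)\qquad\text{against}\qquad n\rho(\mu,\h)^2\ge\frac{k}{300\,\lambda_k(\PP)}
\]
has worst-case Type-I and Type-II errors whose sum is at least $0.9$.
\end{theorem}

\section{Discussion}\label{sec:disc}

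\subsection{WP and EL: two ways of counting restrictions}

The EL limit $\chi^2_k$ gives every restriction weight one. The least favorable WP limit gives the $j$th restriction weight $1/\lambda_j$. Independent restrictions must eventually vary on short spatial scales, and violations on short scales are cheap to repair by transport. In this sense $S_k$ is the number of degrees of freedom of WP.

EL has no counterpart of Theorem~\ref{thm:wilks}. If $\PP$ is nonatomic, take $h=1-\mathbf 1_B/\PP(B)$ with $\PP(B)=n^{-2}$. The null holds, but with probability tending to one all observed values of $h$ equal one, and the EL constraint is infeasible. The examples in \cite{lbgn} show that the population WP discrepancy can stay positive while value-based discrepancies vanish. Within $\mc M(\underline\lambda)$, Theorem~\ref{thm:test} turns such a separation into uniform power at a guaranteed level.

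\subsection{Scope}

We have not proved $M_k\asymp S_k$ for every law. Outside \eqref{eq:growth} and Theorem~\ref{thm:cube}, a gap of at most $O(\log^2(ek))$ remains. The test requires known eigenvalue bounds, and it can be conservative for a particular $\h$. Theorem~\ref{thm:minimax} concerns the hardest $\h$, so better tests may exist for special restrictions. We do not address the computation of $R_n$ for nonsmooth $\h$.

\section{Conclusions}

For laws with a spectral gap, the worst-case cost of imposing $k$ moment restrictions by transport is $n^{-1}\sum_{j\le k}1/\lambda_j$, up to the factors in Corollary~\ref{cor:regular} and in the worst case over $n$. The same eigenvalues describe the onset of the curse of dimensionality, the least favorable null limit, and the minimax separation rate, under the respective conditions above.

\clearpage
\part*{Supplementary Material}
\addcontentsline{toc}{part}{Supplementary Material}
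\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof roadmap}

Write $X=(X_1,\dots,X_n)\in\RR^{nd}$. A function of $x=(x_1,\dots,x_n)$ is called \emph{symmetric} if it is invariant under permutations of the $x_i$.
\begin{enumerate}[label=\textit{Step \arabic*:},leftmargin=0.75in]
\item We bound the variance of a symmetric Lipschitz statistic in terms of the spectrum.
\item We consider a convex cost of reaching a target in $\RR^k$. Such a variance bound controls the price of replacing a data-dependent target by its mean.
\item We relax the WP problem so that Step 2 applies to it.
\item We prove the lower bounds.
\end{enumerate}

Step 2 is the core of the proof. It uses Moreau's proximal maps \cite{moreau}. It also uses the improvement of the Gaussian Poincar\'e inequality for functions orthogonal to affine ones, as in the proof of the B-theorem \cite{cfm}. The conclusion is close in spirit to Gromov's waist inequality \cite{gromov} and to needle decompositions \cite{klartag}, although neither is used.

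We will use two elementary facts. First, the Poincar\'e inequality tensorizes. Second, $\sqrt{nR_n}$ is a $1$-Lipschitz function of $x$, by the triangle inequality for $\Wc^{1/2}$. Consequently, if the $X_i$ are independent and each has Poincar\'e constant at most $\delta$, mollification gives
\begin{equation}\label{eq:varR}
 \Var\big(\sqrt{nR_n}\big)\le\delta.
\end{equation}

\subsection{Step 1: variance of symmetric Lipschitz statistics}

For $r\ge0$, define
\begin{equation}\label{eq:Theta}
 S(r)=\int_0^r\sigma_{\lceil y\rceil}\dd y,\qquad\Theta_\PP(r)=\int_0^r\frac{S(s)}s\dd s.
\end{equation}
Both functions are concave, nondecreasing and at most $\sigma_1r$. The ratio $S(s)/s$ is nonincreasing.

\begin{lemma}[One observation]\label{lem:fan}
Let $g\in\mc C^m$ and $G=\PP[\D g\,\D g^\top]$. If $G\preceq aI$, then $\Var_\PP(g)\le aS(\tr G/a)$.
\end{lemma}

\begin{proof}
Rotate $g$ so that $G$ is diagonal, with entries $v_1\ge v_2\ge\cdots$. Components with $v_i=0$ have zero variance and can be dropped. The functions $g_i/\sqrt{v_i}$, $i\le j$, are orthonormal for $\mc E$. By the definition of $\sigma_i$, the $i$th largest eigenvalue of their covariance matrix is at most $\sigma_i$. Hence $\sum_{i\le j}\Var(g_i)/v_i\le S_j$ for each $j$. Summation by parts gives $\Var(g)\le\sum_iv_i\sigma_i$. Given $v_i\le a$ and $\sum_iv_i=\tr G$, the last sum is at most $aS(\tr G/a)$.
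\end{proof}

\begin{lemma}[Symmetric statistics]\label{lem:sym}
Let $u:\RR^{nd}\to\RR^m$ be symmetric, with components in $\mc C$ and $\D u\,\D u^\top\preceq I$. Under Assumption~\ref{a:gap},
\[
 \Var(u(X))\le\Theta_\PP\big(\EE|\D u(X)|^2\big).
\]
\end{lemma}

\begin{proof}
Put $r=\EE|\D u|^2$ and $\mc F_l=\sigma(X_{l+1},\dots,X_n)$. Let $g_l$ be the function of $x_l$ obtained by integrating out $X_1,\dots,X_{l-1}$ and fixing $X_{l+1},\dots,X_n$. The martingale decomposition of $u(X)$ gives
\[
 \Var(u(X))=\sum_{l=1}^n\EE\Var_\PP(g_l).
\]
Let $G_l=\PP[\D g_l\,\D g_l^\top]$, and let $\D_i$ be the Jacobian in $x_i$. By Jensen's inequality and the symmetry of $u$ in its first $l$ arguments,
\[
 G_l\preceq\EE[\D_lu\,\D_lu^\top\mid\mc F_l]=\frac1l\sum_{i\le l}\EE[\D_iu\,\D_iu^\top\mid\mc F_l]\preceq\frac Il.
\]
The first inequality also gives $\EE\tr G_l\le r/n$. Lemma~\ref{lem:fan} and the concavity of $S$ now yield
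\[
 \Var(u(X))\le\sum_{l=1}^n\frac{S(lr/n)}l\le\int_0^r\frac{S(s)}s\dd s.\qedhere
\]
\end{proof}

\subsection{Step 2: replacing a random target by its mean}

Let $X$ be any random vector in $\RR^{nd}$ with finite second moment. A concave, nondecreasing function $\Theta\ge0$ with $\Theta(r)=O(r)$ is a \emph{variance profile} for $X$ if $\Var(u(X))\le\Theta(\EE|\D u|^2)$ for all $u$ as in Lemma~\ref{lem:sym}. Subscripts on $\varphi$ and $\psi$ below denote blocks of the Hessian.

\begin{proposition}[Target replacement]\label{prop:key}
Let $\Theta$ be a variance profile for $X$. Let $\varphi:\RR^{nd}\times\RR^k\to[0,\infty)$ be smooth and symmetric in $x$, with bounded derivatives of each order at least two. Suppose that, for some $L>0$,
\begin{equation}\label{eq:curv}
 \varphi_{yx}\varphi_{xy}\preceq L\varphi_{yy}.
\end{equation}
Then every square-integrable $G(X)\in\RR^k$ with mean zero satisfies
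\[
 \EE\varphi(X,0)\le\EE\varphi(X,G(X))+L\int_0^{8k}\frac{\Theta(r)}r\dd r.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:curv}, $\varphi$ is convex in $y$. Adding $\eta|y|^2$ to $\varphi$ and letting $\eta\downarrow0$ at the end, we may assume $\varphi\ge\eta|y|^2$.

\emph{A variational problem.} Let $Z\sim\mc N(0,I_k)$ be independent of $X$. Let $\mc A$ be the Hilbert space of square-integrable $e=e(X,Z)\in\RR^k$ with $\EE e=0$ and $\EE[eZ^\top]=0$. Fix $\delta>0$ and set
\[
 \kappa(s)=4\min\Big(s,\frac{4k^2}s\Big),\qquad
 \Psi(\eps)=\delta\eps+\frac L2\int_0^\eps\frac{\Theta(\kappa(s))}s\dd s.
\]
Splitting the integral at $s=2k$ shows that
\begin{equation}\label{eq:Psi}
 \Psi(\eps)\le\delta\eps+L\int_0^{8k}\frac{\Theta(r)}r\dd r.
\end{equation}
Over $A\in\RR^{k\times k}$ and $e\in\mc A$, minimize
\[
 \mc J(A,e)=\EE\varphi\big(X,A(Z+e)\big)+\Psi\big(\EE|e|^2\big).
\]
Since $\mc J\ge\eta|A|^2+\delta\EE|e|^2$, a minimizing sequence has a subsequence along which $A$ converges and $e$ converges weakly. Then $A(Z+e)$ converges weakly. The map $Y\mapsto\EE\varphi(X,Y)$ is convex and continuous on $L^2$, and $\Psi$ is continuous and increasing. Both terms are therefore weakly lower semicontinuous, and a minimizer $(A,e)$ exists.

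We claim that $e=0$. Suppose instead that $\eps=\EE|e|^2>0$.

\emph{First-order conditions.} Put $t=2\Psi'(\eps)>0$, $W=Z+e$, and $\psi(x,w)=\varphi(x,Aw)/t$. By \eqref{eq:curv},
\begin{equation}\label{eq:curv2}
 \psi_{wx}\psi_{xw}\preceq(L/t)\,\psi_{ww}.
\end{equation}
Varying $e$ shows that $\nabla_w\psi(X,W)+e$ is orthogonal to $\mc A$, so it is an affine function of $Z$. Thus, for a vector $b$ and a matrix $B$,
\begin{equation}\label{eq:prox}
 \nabla_w\psi(X,W)+W=b+BZ.
\end{equation}
Varying $A$ along $A(I+sE)$, for arbitrary matrices $E$, gives $\EE[\nabla_w\psi(X,W)W^\top]=0$. Multiply \eqref{eq:prox} by $W^\top$ and take expectations. Since $\EE W=0$ and $\EE[ZW^\top]=I$, we obtain
\[
 B=\EE[WW^\top]=I+C,\qquad C=\EE[ee^\top],\qquad\tr C=\eps.
\]

By convexity, \eqref{eq:prox} has a unique solution $W=w(X,Z)$, and $w$ is symmetric in $x$. By the implicit function theorem, $w$ is smooth, with bounded first and second derivatives, and
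\[
 \D_zw=JB,\qquad\D_xw=-J\psi_{wx},\qquad J=(I+\psi_{ww})^{-1},\qquad0\prec J\preceq I.
\]
Gaussian integration by parts gives $\EE[\D_zw]=\EE[WZ^\top]=I$. Hence
\begin{equation}\label{eq:EJ}
 \EE J=B^{-1}.
\end{equation}

\emph{A fixed share of $\eps$ is due to $X$.} Using $J^2\preceq J$ and \eqref{eq:EJ},
\[
 \EE|\D_ze|^2=\EE|JB|^2-k\le\tr\big(B\,\EE[J]\,B\big)-k=\eps.
\]
Expand $e=\sum_{j\ge0}e_j$ in Hermite polynomials of $Z$, with $e_j$ of degree $j$ and with coefficients depending on $X$. Let $a_j=\EE|e_j|^2$. The last display says that $\sum_jja_j\le\sum_ja_j=\eps$. Therefore
\[
 \eps\le\sum_j(2-j)a_j\le2(a_0+a_1).
\]
The constraints defining $\mc A$ say that $e_0$ and $e_1$ have mean zero given $Z$. By orthogonality of the Hermite expansion, $a_0+a_1\le\EE\Var(e\mid Z)$.

Let $s_1,\dots,s_k$ be the eigenvalues of $C$. Let $\Pi$ be the projection onto the eigenvectors with $s_i\ge\eps/(4k)$. Then $\EE|(I-\Pi)e|^2\le\eps/4$. It follows that $\eps\le2\EE\Var(\Pi e\mid Z)+\eps/2$, that is,
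\begin{equation}\label{eq:share}
 \eps\le4\,\EE\Var(\Pi W\mid Z).
\end{equation}

\emph{The dependence on $X$ is Lipschitz.} Set $u_z(x)=(4t/L)^{1/2}\,\Pi w(x,z)$. By \eqref{eq:curv2} and the identity $J\psi_{ww}J=J-J^2$,
\[
 \D u_z\,\D u_z^\top\preceq4\,\Pi(J-J^2)\Pi\preceq I.
\]
Since $\EE[J^2]\succeq(\EE J)^2$, equation \eqref{eq:EJ} also gives
\[
 \EE|\D u_Z(X)|^2\le4\tr\{\Pi(B^{-1}-B^{-2})\}=4\sum_{i:\,s_i\ge\eps/(4k)}\frac{s_i}{(1+s_i)^2}\le\kappa(\eps).
\]
The last step bounds each summand by $s_i$, and also by $1/s_i\le4k/\eps$. Apply the variance profile to each $u_z$, and average over $z$ using the concavity of $\Theta$. With \eqref{eq:share}, this gives $\eps\le(L/t)\Theta(\kappa(\eps))$. But then
\[
 \Psi'(\eps)=\frac t2\le\frac{L\,\Theta(\kappa(\eps))}{2\eps}=\Psi'(\eps)-\delta,
\]
which is impossible. Hence $e=0$.

\emph{Conclusion.} By Jensen's inequality, $\min\mc J=\EE\varphi(X,AZ)\ge\EE\varphi(X,0)$. For $\tau>0$, the pair $(\tau I,G(X)/\tau)$ is admissible. By \eqref{eq:Psi},
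\[
 \EE\varphi(X,0)\le\EE\varphi\big(X,G(X)+\tau Z\big)+\frac{\delta\,\EE|G|^2}{\tau^2}+L\int_0^{8k}\frac{\Theta(r)}r\dd r.
\]
Let $\delta\downarrow0$, and then $\tau\downarrow0$.
\end{proof}

\subsection{Step 3: relaxing the projection problem}

For later use, we allow the observations to have different laws.

\begin{proposition}[From a variance profile to WP]\label{prop:transfer}
Let $\Theta$ be a nonzero variance profile for $X$, and let $\bar\PP$ be the average of the laws of the $X_i$. For every $\h:\RR^d\to\RR^k$,
\[
 \big(\EE[nR_n(\h)]\big)^{1/2}\le\sqrt n\,\rho(\bar\PP,\h)+\sqrt D,\qquad D=8\int_0^{8k}\frac{\Theta(r)}r\dd r.
\]
\end{proposition}

\begin{proof}
Fix $\nu\in\mc P_0(\h)$. Let $E$ be the smallest linear subspace of $\RR^k$ with $\nu(\h\in E)=1$. Let $\mc R$ be the convex set of laws $\pi$ on $\{\h\in E\}^n$ under which $|x'|^2$ and $\sum_i|\h(x_i')|$ are integrable. For $\pi\in\mc R$, write
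\[
 b_\pi=\int x'\dd\pi(x'),\qquad y_\pi=\int\sum_i\h(x_i')\dd\pi(x').
\]
For $a,M>0$ and $\omega(v)=\sqrt{1+|v|^2}-1$, define
\[
 \varphi^M(x,y)=\inf_{\pi\in\mc R}\Big\{\int|x-x'|^2\dd\pi(x')+a|x-b_\pi|^2+M\omega(y_\pi-y)\Big\}.
\]
This function is finite, nonnegative, symmetric in $x$, and $M$-Lipschitz in $y$.

\emph{The curvature condition.} The function $\varphi^M-(1+a)|x|^2-M|y|^2/2$ is an infimum of concave functions, so it is concave. On the other hand,
\[
 \varphi^M(x,y)+\frac{1+a}a|x|^2=\inf_{\pi\in\mc R}\Big\{\frac{|(1+a)x-ab_\pi|^2}a+\int|x'|^2\dd\pi+M\omega(y_\pi-y)\Big\}
\]
is convex, because the expression in braces is jointly convex in $(x,y,\pi)$. Hence $\varphi^M$ has a Lipschitz gradient.

Let $\varphi$ be its convolution with a smooth, compactly supported, radial probability kernel. Then $\varphi$ keeps all the properties just listed and has bounded derivatives of each order at least two. It converges uniformly to $\varphi^M$ as the kernel shrinks. The two Hessian bounds give
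\[
 0\preceq\begin{pmatrix}\varphi_{xx}+\frac{2(1+a)}aI&\varphi_{xy}\\ \varphi_{yx}&\varphi_{yy}\end{pmatrix}
 \preceq\begin{pmatrix}LI&\varphi_{xy}\\ \varphi_{yx}&\varphi_{yy}\end{pmatrix},\qquad L=\frac{2(1+a)^2}a.
\]
Taking a Schur complement yields \eqref{eq:curv}. Thus the conclusion of Proposition~\ref{prop:key} holds for $\varphi^M$. Since $\varphi^M$ is Lipschitz in $y$, it extends by approximation to every integrable $G$ with mean zero.

\emph{The random target.} Let $K$ be the Markov kernel of an optimal coupling from $\bar\PP$ to $\nu$. For almost every $x$, the law $\pi_x=\bigotimes_iK(x_i,\cdot)$ belongs to $\mc R$. The target $G(x)=y_{\pi_x}$ is integrable and has mean $n\,\nu\h=0$. Put $p^2=n\Wc(\bar\PP,\nu)$. Using $\pi_x$ in the infimum gives $\EE\varphi^M(X,G(X))\le(1+a)p^2$. Therefore
\[
 \EE\varphi^M(X,0)\le(1+a)p^2+\frac{(1+a)^2}{4a}D.
\]
Choose $a=\sqrt D/(2p+\sqrt D)$. The right side becomes
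\[
 (p+\sqrt D)\,\frac{2p^2+p\sqrt D+D}{2p+\sqrt D}\le(p+\sqrt D)^2.
\]

\emph{Removing the relaxation.} Fix $x$, and define the convex function
\[
 v(y)=\inf\Big\{\int|x-x'|^2\dd\pi:\ \pi\in\mc R,\ y_\pi=y\Big\},\qquad y\in E.
\]
The linear map $g\mapsto\nu(g\h)$ sends the bounded $\nu$-centered functions onto $E$. Indeed, if $\zeta\in E$ is orthogonal to its range, then $\zeta^\top\h$ is constant, hence zero, $\nu$-almost surely, and minimality of $E$ forces $\zeta=0$. The laws $((1+g)\nu)^{\otimes n}$ with $g$ small thus show that $v$ is finite near $0$ in $E$. So $v$ has a subgradient $\zeta$ at $0$, and
\[
 \varphi^M(x,0)\ge v(0)+\inf_y\{\zeta^\top y+M\omega(y)\}\longrightarrow v(0)\qquad(M\to\infty).
\]
If $y_\pi=0$, the average of the $n$ marginals of $\pi$ lies in $\mc P_0(\h)$. Hence $v(0)\ge nR_n(\h)$. Fatou's lemma gives $\EE[nR_n]\le(p+\sqrt D)^2$, and it remains to take the infimum over $\nu$.
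\end{proof}

\subsection{Step 4: lower bounds}

Suppose that $f\in\mc C$ has Hessian bounded by $K$ in operator norm. Taylor's formula along an optimal coupling gives
\begin{equation}\label{eq:taylor}
 |\mu f-\nu f|\le\big(\mu|\nabla f|^2\big)^{1/2}\,\Wc(\mu,\nu)^{1/2}+\tfrac K2\Wc(\mu,\nu).
\end{equation}

\begin{lemma}[Near-eigenfunctions]\label{lem:lower}
Under Assumption~\ref{a:gap}, for every $\delta\in(0,1)$ there is $\h\in\mc H_k$ with $nR_n(\h)\ge T_n-o_p(1)$, where $T_n$ converges in law to $\sum_{j\le k}w_jZ_j^2$ and $w_j\ge(1-\delta)\sigma_j$.
\end{lemma}

\begin{proof}
Take the sum of subspaces that attain $\sigma_1,\dots,\sigma_k$ within the factor $1-\delta$. On this finite-dimensional space, modulo functions of zero energy, diagonalize $\Var_\PP$ with respect to $\mc E$. The top $k$ eigenvectors, once centered, give $\h\in\mc C^k$ with $\PP[\D\h\,\D\h^\top]=I$ and $\Cov(\h)=\mathrm{diag}(w_j)$, where $w_j\ge(1-\delta)\sigma_j$.

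Let $H_n=\sqrt n\,\QQ_n\h$. Apply \eqref{eq:taylor} to $f=H_n^\top\h$, $\mu=\QQ_n$ and $\nu\in\mc P_0(\h)$. The law of large numbers gives
\[
 |H_n|\le(1+o_p(1))\sqrt{nR_n}+O(n^{-1/2})\,nR_n.
\]
On the event $nR_n\le|H_n|^2$, the last term is $o_p(1)$. The claim follows with $T_n=|H_n|^2$.
\end{proof}

\subsection{Combining the steps}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sym}, $\Theta_\PP$ is a variance profile. Fubini's theorem and the monotonicity of $\sigma_j$ give
\[
 8\int_0^{8k}\frac{\Theta_\PP(r)}r\dd r=4\int_0^{8k}\sigma_{\lceil y\rceil}\log^2(8k/y)\dd y\le32\Lambda_k.
\]
Proposition~\ref{prop:transfer} yields the upper bounds in \eqref{eq:main} and \eqref{eq:alt}. Lemma~\ref{lem:lower} and Fatou's lemma give $M_k\ge S_k$.

It remains to prove the lower bound in \eqref{eq:alt}. As a function of the sample, $R_n$ is an infimum of continuous integrable functions, so countably many $\nu$ suffice in its definition. Given $\delta>0$, there are therefore $\nu_1,\dots,\nu_N\in\mc P_0(\h)$ with $\EE\min_l\Wc(\QQ_n,\nu_l)\le\EE R_n+\delta$. Let $p_l$ be the probability that $l$ is the first minimizing index. Then $\sum_lp_l\nu_l\in\mc P_0(\h)$. Since $\EE\QQ_n=\PP$, joint convexity of $\Wc$ gives $\Wc(\PP,\sum_lp_l\nu_l)\le\EE R_n+\delta$.
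\end{proof}

\section{Remaining proofs for Section~\ref{sec:results}}

\subsection{Proof of Corollary~\ref{cor:regular}}

The coefficient of each $\sigma_j$ in $\Lambda_k$ is at most $\int_0^1\log^2(k/y)\dd y=1+\log^2(ek)$. This proves (i). Parts (ii) and (iii) follow from $k/\lambda_k\le S_k$ and
\[
 \int_0^1s^{-\alpha}\log^2(1/s)\dd s=\frac2{(1-\alpha)^3}.
\]
For (iv), the eigenfunctions are the Hermite polynomials, so $\lambda_j=\min\{\ell:\binom{d+\ell}\ell>j\}$. If $\ell=\lambda_j<\lambda_k=\ell'$, then $d\ge2$ gives
\[
 \frac kj\ge\prod_{i=\ell+1}^{\ell'-1}\frac{d+i}i\ge\frac{\ell'(\ell'+1)}{(\ell+1)(\ell+2)}\ge\frac{\ell'^2}{6\ell^2}.
\]
Thus \eqref{eq:growth} holds with $\alpha=1/2$ and $c_0=6^{-1/2}$. \qed

\subsection{Conditioning on a partition}\label{sec:part}

Let Assumption~\ref{a:gap} hold. Fix a partition into $N$ cells $A_l$ whose conditional laws have Poincar\'e constant at most $\delta$. Let $\mc L$ record the cell of each observation. Given $\mc L$, the observations are independent, $\Theta(r)=\delta r$ is a variance profile, and the average law is
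\[
 \widehat\PP=\sum_l\QQ_n(A_l)\,\PP(\cdot\mid A_l).
\]
Proposition~\ref{prop:transfer} and \eqref{eq:varR} give
\begin{equation}\label{eq:cond}
 \EE[nR_n\mid\mc L]^{1/2}\le\sqrt n\,\rho(\widehat\PP,\h)+8\sqrt{k\delta},\qquad
 \Var\big(\sqrt{nR_n}\mid\mc L\big)\le\delta.
\end{equation}

Let $\mc G\subset L^2(\PP)$ be the space of centered functions that are constant on each cell. Then $\widehat\PP=(1+\hat g_n/\sqrt n)\PP$, where $\hat g_n\in\mc G$ satisfies $\PP(\hat g_ng)=\sqrt n\,\QQ_ng$ for $g\in\mc G$. Thus $\hat g_n$ has mean zero and identity covariance, and it converges in law to a standard Gaussian vector in $\mc G$.

Define a Euclidean norm on $\mc G$ by
\[
 \|g\|_{-1}=\sup\{\PP(gf):\ f\in\mc C,\ \mc E(f)\le1\}.
\]
The second part of the next lemma is Peyre's comparison argument \cite{peyre}.

\begin{lemma}\label{lem:dual}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Relative to the $L^2(\PP)$ norm, the $j$th largest eigenvalue of $\|\cdot\|_{-1}^2$ on $\mc G$ is at most $\sigma_j$.
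\item Let $g_0,g_1\in\mc G$ be at least $-1$, and put $g_s=(1-s)g_0+sg_1$. Then
\[
 \Wc\big((1+g_0)\PP,(1+g_1)\PP\big)^{1/2}\le\|g_1-g_0\|_{-1}\int_0^1(1+\min g_s)^{-1/2}\dd s.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the Riesz theorem, there is a vector field $v_g$ in the $L^2(\PP)$-closure of $\{\nabla f:f\in\mc C\}$ with $\PP(gf)=\PP(v_g\cdot\nabla f)$ for all $f\in\mc C$. It is linear in $g$ and has norm $\|g\|_{-1}$.

For (i), suppose that $\|g\|_{-1}^2>s\,\PP g^2$ for all nonzero $g$ in a $j$-dimensional subspace. Approximate $v_g$ by $\nabla f_g$, with $f_g$ linear in $g$. Both $\PP(gf_g)$ and $\mc E(f_g)$ can be made arbitrarily close to $\|g\|_{-1}^2$, uniformly on the unit sphere. Then $\Var(f_g)\ge\{\PP(gf_g)\}^2/\PP g^2>s\,\mc E(f_g)$, and so $\sigma_j\ge s$.

For (ii), the curve $\mu_s=(1+g_s)\PP$ solves the continuity equation with velocity $v_{g_1-g_0}/(1+g_s)$. The Wasserstein distance between its endpoints is at most the integral of the $L^2(\mu_s)$ norm of the velocity \cite[Theorem~8.3.1]{ags}.
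\end{proof}

Taking $g_0=\hat g_n/\sqrt n$ and $g_1=0$, so that $1+g_s\ge s$, we obtain
\begin{equation}\label{eq:hist}
 n\,\EE\Wc(\widehat\PP,\PP)\le4\,\EE\|\hat g_n\|_{-1}^2\le4S_N.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cube}}

Variance and energy under $\PP$ are comparable to those under Lebesgue measure. Hence $\lambda_j\asymp j^{2/d}$. Divide the cube into $r^d$ equal subcubes, with $r=\lfloor m^{1/d}\rfloor$. Their conditional Poincar\'e constants are $O(r^{-2})$.

\emph{Upper bound.} Under the null, $\rho(\widehat\PP,\h)^2\le\Wc(\widehat\PP,\PP)$. If $k\le n$, then \eqref{eq:cond} and \eqref{eq:hist} give
\[
 \EE[nR_n]\lesssim S_{r^d}+m/r^2\lesssim s_d(m).
\]
If $k>n$, the same bound follows from \eqref{eq:hist}, $R_n\le\Wc(\QQ_n,\PP)$ and $\Wc(\QQ_n,\widehat\PP)\le d/r^2$.

\emph{Lower bound for $d\ne2$.} Fix a nonzero smooth function with compact support in $(0,1)^d$. Let $h_l$ be its copy rescaled to the $l$th subcube, with the same height, minus its $\PP$-mean. Set any remaining components of $\h$ to zero. Since $r^d\le n$, the second and fourth moments of $n\QQ_nh_l$ have orders $n/r^d$ and $(n/r^d)^2$. H\"older's inequality gives $\EE|\QQ_nh_l|\gtrsim(nr^d)^{-1/2}$.

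Every signed sum of the $h_l$ is $O(r)$-Lipschitz and has mean zero under every $\nu\in\mc P_0(\h)$. Therefore $\sqrt{R_n}\gtrsim r^{-1}\sum_l|\QQ_nh_l|$, and $\EE R_n\gtrsim r^{d-2}/n$. This settles $d\ge3$. Taking $r=1$ instead settles $d=1$, and also $d=2$ when $m$ is bounded.

\emph{Lower bound for $d=2$ and large $m$.} Let $q=\lfloor m^{1/8}\rfloor$. Let $h_1,\dots,h_q$ be the first $q$ nonconstant orthonormal cosine modes of the square, centered under $\PP$. Their Laplace eigenvalues satisfy $\mu_j\asymp j$. Put $f=\sum_j(\QQ_nh_j)h_j/\mu_j$. Then
\[
 \EE\,\QQ_nf\gtrsim\frac{\log q}n,\qquad\EE\,\QQ_n|\nabla f|^2\lesssim\frac{\log q}n+\frac{q^2}{n^2}\lesssim\frac{\log q}n.
\]
For the second bound, separate the contribution of $X_1$ to the coefficients of $\nabla f(X_1)$, and use the orthogonality of the gradients under Lebesgue measure.

The Hessian of $f$ is bounded by some $K\lesssim\sum_j|\QQ_nh_j|$, so $\EE K^4\lesssim q^4/n^2\le n^{-3/2}$. Since $R_n\le2$, we have $KR_n\le R_n+2K^4$. Taking expectations in \eqref{eq:taylor} gives
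\[
 \frac{\log q}n\lesssim\Big(\frac{\log q}n\,\EE R_n\Big)^{1/2}+\EE R_n+n^{-3/2}.
\]
For large $m$, this forces $\EE R_n\gtrsim(\log m)/n$. \qed

\subsection{Proof of Theorem~\ref{thm:wilks}}

Let $T=\sum_{j\le k}\sigma_jZ_j^2$, which has a continuous law. Lemma~\ref{lem:lower} shows that the limit inferior is at least $\Pr(T>z)$.

For the upper bound, fix $\delta>0$ and a partition from Assumption~\ref{a:local}. Given $\h\in\mc H_k$, the subspace $\mc G_\h=\{g\in\mc G:\PP(g\h)=0\}$ has codimension at most $k$. Let $\Pi_\h$ be the projection onto it that is orthogonal for $\|\cdot\|_{-1}$. The quadratic form
\[
 q_\h(g)=\|g-\Pi_\h g\|_{-1}^2
\]
has rank at most $k$ and is bounded by $\|g\|_{-1}^2$. By Lemma~\ref{lem:dual}(i), its value at a standard Gaussian vector in $\mc G$ is stochastically at most $T$.

All norms on $\mc G$ are equivalent, so $\hat g_n$ and $\Pi_\h\hat g_n$ are $O_p(1)$ in the supremum norm, uniformly in $\h$. With probability tending to one, $(1+\Pi_\h\hat g_n/\sqrt n)\PP$ is therefore a probability law in $\mc P_0(\h)$ for every $\h\in\mc H_k$. Lemma~\ref{lem:dual}(ii) gives
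\[
 n\rho(\widehat\PP,\h)^2\le(1+o_p(1))\,q_\h(\hat g_n),
\]
with an $o_p(1)$ term that does not depend on $\h$. The forms $q_\h$ are uniformly bounded, and $\hat g_n$ can be coupled to converge almost surely to its Gaussian limit. Combining this with \eqref{eq:cond} and Chebyshev's inequality, we find
\[
 \limsup_{n\to\infty}\ \sup_{\h\in\mc H_k}\Pr(nR_n>z)\le\Pr\big(\sqrt T\ge\sqrt z-8\sqrt{k\delta}-\delta^{1/4}\big)+\sqrt\delta.
\]
Let $\delta\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

If a law has Poincar\'e constant $\sigma$, every $1$-Lipschitz function $F$ satisfies $\Pr(F-\EE F\ge s\sqrt\sigma)\le3e^{-s}$ \cite{bl}. Apply this to $\pm\sqrt{nR_n}$ under $\PP^{\otimes n}$, with $\sigma=1/\underline\lambda_1$. Under the null, Theorem~\ref{thm:main} gives $\EE\sqrt{nR_n}\le(32\overline\Lambda_k)^{1/2}$, which proves the level bound. In general, \eqref{eq:alt} and \eqref{eq:varR} give $\EE\sqrt{nR_n}\ge\sqrt n\,\rho(\PP,\h)-\sqrt\sigma$, which proves the power bound. \qed

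\subsection{Proof of Theorem~\ref{thm:minimax}}

Put $m=k-1$. The definition of $\lambda_k$, followed by a smooth cutoff, centering and whitening, gives a bounded $f\in\mc C^m$ with
\[
 \PP f=0,\qquad\Cov(f)=I,\qquad\PP[\D f\,\D f^\top]\preceq2\lambda_kI.
\]
For $\theta\in\{\pm1/5\}^m$, let $\PP_\theta=(1+\theta^\top f/\sqrt n)\PP$. Take $n$ so large that these densities lie in $[3/4,5/4]$. Then $\PP_\theta f=\theta/\sqrt n$.

\emph{A random code.} We use the soft-covering idea of Wyner \cite{wyner}. Let $L_\theta$ be the density of $\PP_\theta^{\otimes n}$ with respect to $\PP^{\otimes n}$. Its squared $L^2$ norm is $(1+|\theta|^2/n)^n\le e^{m/25}$. Let $\bar L$ be the average of $L_\theta$ over all $\theta$. Draw $N=\lceil e^{2m/25}\rceil$ independent uniform points $\theta_1,\dots,\theta_N$. The expected squared $L^2$ distance between $N^{-1}\sum_lL_{\theta_l}$ and $\bar L$ is at most $e^{m/25}/N$. We can therefore fix the points so that
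\begin{equation}\label{eq:cover}
 \Big\|\frac1N\sum_lL_{\theta_l}-\bar L\Big\|_{L^1(\PP^{\otimes n})}\le e^{-m/50}.
\end{equation}
Call $\theta$ \emph{far} if $\theta^\top\theta_l\le m/50$ for every $l$. By Hoeffding's inequality, the fraction of $\theta$ that are not far is at most $Ne^{-m/8}$, which tends to zero as $m\to\infty$.

\emph{The null laws and the moment function.} The support of $\PP$ is infinite, so there are balls of arbitrarily small positive mass. Choose a smooth, compactly supported $\xi\ge0$ with $|\nabla\xi|\le1$ and $0<\PP(\xi>0)\le n^{-2}$. Let $v_1,\dots,v_N$ be distinct unit vectors in $\RR^2$. Let $\mu_l$ be the image of $\PP_{\theta_l}$ under the $\sqrt2$-Lipschitz map $x\mapsto(x,\xi(x)v_l)$. Comparing variances and energies gives $\lambda_j(\mu_l)\ge\frac3{10}\lambda_j(\PP)$. Thus $\mu_l\in\mc M(\underline\lambda)$, and likewise $\PP_\theta\otimes\delta_0\in\mc M(\underline\lambda)$.

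For $(x,w)\in\RR^d\times\RR^2$, define
\[
 a_l(w)=\frac{\mathbf 1\{w\in(0,\infty)v_l\}}{\PP_{\theta_l}(\xi>0)},\qquad
 \h(x,w)=\Big(f(x)-\sum_la_l(w)\frac{\theta_l}{\sqrt n},\ \ 1-\sum_la_l(w)\Big).
\]
This function is bounded and has $k$ components, and $\mu_l\h=0$ for every $l$.

\emph{Separation.} If $\nu\in\mc P_0(\h)$, then $\sqrt n\,\nu f$ is a convex combination of the $\theta_l$. For far $\theta$, this gives
\[
 \theta^\top(\PP_\theta f-\nu f)\ge\frac m{50\sqrt n}.
\]
Also $\PP_\theta|\nabla(\theta^\top f)|^2\le\lambda_km/10$, and the Hessian of $\theta^\top f$ is bounded independently of $n$. By \eqref{eq:taylor},
\[
 n\rho(\PP_\theta\otimes\delta_0,\h)^2\ge(1-o(1))\frac m{250\lambda_k}\qquad(n\to\infty).
\]
For large $k$, and then large $n$, this is at least $k/(300\lambda_k)$.

\emph{Indistinguishability.} The laws $\mu_l^{\otimes n}$ and $(\PP_{\theta_l}\otimes\delta_0)^{\otimes n}$ differ by at most $5/(4n)$ in total variation. Combine this with \eqref{eq:cover} and the bound on the fraction of $\theta$ that are not far. For large $k$ and $n$, the uniform mixture of the $\mu_l^{\otimes n}$ is within total variation $0.1$ of the uniform mixture of $(\PP_\theta\otimes\delta_0)^{\otimes n}$ over far $\theta$. The two error probabilities of any test therefore sum to at least $0.9$. \qed

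\end{document}
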